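# A Short Proof of the Approximation Rate of the M-Term Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error bound of Rahmoune, Vandergheynst and Frossard for the M-Term Pursuit (MTP). The proof covers any dictionary of unit-norm atoms in a real or complex Hilbert space and any threshold in $[0,1]$, provided that the maxima in the selection step are attained. It subtracts a multiple of the sum of the selected atoms from the approximation, and tests the remainder against the best atom. It needs no inverse matrix, no eigenvalue bound and no Bessel-type inequality. For $M\ge2$ selected atoms and cumulative coherence $\mu_1(M-1)<M-1$, the same computation gives the optimal lower bound on the energy captured in one iteration, relative to the largest correlation.**

***Index Terms*—Sparse approximation, M-Term Pursuit, Matching pursuit, cumulative coherence, approximation rate.**

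## I. Introduction

This paper concerns the rate at which greedy algorithms approximate a signal in a redundant dictionary. Matching Pursuit (MP) [1] takes one atom per iteration. The M-Term Pursuit of Rahmoune, Vandergheynst and Frossard [2] splits the dictionary into blocks and finds the best atom in each block. It keeps the $M$ atoms whose correlation with the signal is at least $\gamma$ times the largest one, and projects the signal onto their span. The main theorem of [2] states that such an iteration removes at least the fraction

$$\frac{\beta^2\,(1+(M-1)\gamma^2)}{1+\mu_1(M-1)}$$

of the signal energy. The dictionary parameters $\beta$ and $\mu_1$ are recalled in Section II.

We prove this theorem by expanding a single square. After aligning the phases of the selected atoms, we subtract a multiple of their unweighted sum from the projection. The remainder is still correlated with the best atom, and this correlation supplies the term needed to reach the stated constant. The linear independence of the atoms and the additional restriction on $\gamma$, both assumed in [2], are not needed.

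The earlier arguments that we know all bound the quadratic form of the Gram matrix. The proof in [2] writes the projection with the inverse Gram matrix and uses the Geršgorin disc theorem. A shorter route is given by the inequalities of Bombieri and Selberg [3], [4, p. 394] and their extension by Pečarić [5]. Dragomir [6, Theorem 4] states the corresponding bound on the distance to a subspace, from which the MTP theorem follows directly. Liu and Temlyakov [7, Lemma 2.1 and Proposition 2.3] use a similar estimate for greedy algorithms that select several atoms at once.

We borrow two ideas from this literature. Expanding the squared distance to a trial vector is the classical method behind the inequalities of Bessel and Selberg. The phase-aligned sum is the vector behind Heilbronn's inequality [8], [4, p. 395], which by itself gives too small a constant. Our contribution is the observation that one MP step on the remainder makes up the deficit, so that the general bound on the quadratic form can be dropped.

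Section II fixes the notation. Section III recalls the algorithm and contains the complete proof. Section IV derives the optimal constant and compares the proof with the earlier arguments. Section V concludes.

## II. Preliminaries

### A. Signals and Dictionaries

Let $\mathcal H$ be a real or complex Hilbert space of finite or infinite dimension, with inner product linear in the first argument. A dictionary $\mathcal D\subset\mathcal H$ is a nonempty set of unit vectors, called atoms. Following [2], we write the largest correlation of a signal $\mathbf f\in\mathcal H$ as

$$\|\mathbf\Phi^*\mathbf f\|_\infty=\sup_{\phi\in\mathcal D}|\langle\mathbf f,\phi\rangle|.$$

The same supremum over a sub-dictionary $\mathcal D_l$ is written $\|\mathbf\Phi_l^*\mathbf f\|_\infty$.

### B. Parameters of redundant dictionaries

The *cumulative coherence* [9] is

$$\mu_1(m)=\sup_{\Lambda\subset\mathcal D,\ |\Lambda|=m}\ \ \sup_{\psi\in\mathcal D\setminus\Lambda}\ \sum_{\phi\in\Lambda}|\langle\phi,\psi\rangle|, \tag{1}$$

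with $\mu_1(0)=0$. The *restricted minimum* [1], [2] is

$$\beta=\inf_{\mathbf x\ne0}\frac{\|\mathbf\Phi^*\mathbf x\|_\infty}{\|\mathbf x\|_2}. \tag{2}$$

We use nothing about these quantities beyond their definitions.

## III. The M-Term Pursuit Algorithm

### A. Signal approximation

Fix a partition of $\mathcal D$ into nonempty sub-dictionaries $\mathcal D_1,\dots,\mathcal D_L$ and a threshold $\gamma\in[0,1]$. One iteration of MTP on $\mathbf f$ has two steps.

*Selection Step:* In every $\mathcal D_l$ with $\|\mathbf\Phi_l^*\mathbf f\|_\infty\ge\gamma\|\mathbf\Phi^*\mathbf f\|_\infty$, choose one atom that attains $\|\mathbf\Phi_l^*\mathbf f\|_\infty$. As in [2], we assume that this selection exists, which is automatic for a finite dictionary. The selected atoms $\phi_1,\dots,\phi_M$ are distinct. Since one of the $L$ blocks carries the largest correlation, we can number them so that

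$$|\langle\mathbf f,\phi_1\rangle|=\|\mathbf\Phi^*\mathbf f\|_\infty,\qquad |\langle\mathbf f,\phi_i\rangle|\ge\gamma\|\mathbf\Phi^*\mathbf f\|_\infty\quad(2\le i\le M). \tag{3}$$

*Projection Step:* The approximation $\mathbf a_M$ is the orthogonal projection of $\mathbf f$ onto the span of the selected atoms. Hence

$$\langle\mathbf a_M,\phi_i\rangle=\langle\mathbf f,\phi_i\rangle\quad(1\le i\le M),\qquad \|\mathbf f-\mathbf a_M\|_2^2=\|\mathbf f\|_2^2-\|\mathbf a_M\|_2^2. \tag{4}$$

The next iteration is applied to the residual $\mathbf f-\mathbf a_M$. We write $R^j\mathbf f$ for the residual after $j$ iterations, with $R^0\mathbf f=\mathbf f$.

### B. Approximation rate

From now on, $K=1+\mu_1(M-1)$. We first bound the energy of the projection.

**Lemma 1 (The energy captured in one iteration):** If MTP selects $M$ atoms for $\mathbf f$ with threshold $\gamma\in[0,1]$, then

$$\|\mathbf a_M\|_2^2\ \ge\ \frac{1+(M-1)\gamma^2}{K}\,\|\mathbf\Phi^*\mathbf f\|_\infty^2. \tag{5}$$

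*Proof:* The case $\|\mathbf\Phi^*\mathbf f\|_\infty=0$ is trivial, so rescale $\mathbf f$ to have $\|\mathbf\Phi^*\mathbf f\|_\infty=1$. Multiply each $\phi_i$ by a scalar of modulus one so that $\langle\mathbf f,\phi_i\rangle\ge0$. This changes neither the span nor the magnitude of any inner product.

Let $\mathbf u=\phi_1+\dots+\phi_M$. By Eq. (1), $|\langle\mathbf u,\phi_i\rangle|\le K$ for every $i$, and so $\|\mathbf u\|_2^2\le MK$. By Eqs. (3) and (4), $\langle\mathbf a_M,\phi_1\rangle=1$ and $\langle\mathbf a_M,\mathbf u\rangle\ge1+(M-1)\gamma$.

The inner product of $\mathbf a_M-\frac\gamma K\mathbf u$ with the unit vector $\phi_1$ thus has magnitude at least $1-\gamma$. Expanding the square gives

$$(1-\gamma)^2\ \le\ \Big\|\mathbf a_M-\frac\gamma K\mathbf u\Big\|_2^2\ \le\ \|\mathbf a_M\|_2^2-\frac{2\gamma\,(1+(M-1)\gamma)-M\gamma^2}{K}. \tag{6}$$

The numerator equals $1+(M-1)\gamma^2-(1-\gamma)^2$. Since $K\ge1$, Eq. (5) follows. ∎

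The next statement is Theorem 1 of [2], with fewer hypotheses.

**Theorem 1 (The approximation rate of MTP):** Let $\mathcal D$ be a dictionary of unit-norm atoms with a finite partition, let $\mathbf f\in\mathcal H$, and let $\gamma\in[0,1]$. Suppose that the selection exists and consists of $M$ atoms. Then one iteration of MTP gives

$$\|\mathbf f-\mathbf a_M\|_2^2\le\left(1-\frac{\beta^2(1+(M-1)\gamma^2)}{1+\mu_1(M-1)}\right)\|\mathbf f\|_2^2. \tag{7}$$

*Proof:* Insert Eq. (5) in the second identity of Eq. (4), and use $\|\mathbf\Phi^*\mathbf f\|_\infty\ge\beta\|\mathbf f\|_2$ from Eq. (2). ∎

The statement in [2] also requires

$$\gamma\le\frac1\beta\sqrt{\frac{\mu_1(M-1)+1-\beta^2}{M-1}}.$$

For $\beta>0$ and $M\ge2$, this says exactly that the factor in Eq. (7) is nonnegative. It is therefore a consequence of Theorem 1 whenever $\mathbf f\ne0$. The proof also remains valid if $\mu_1$ is computed on the selected atoms only.

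**Corollary 1:** Suppose that MTP performs $J$ iterations, each on a nonzero residual, and that iteration $j$ selects $M_j$ atoms with threshold $\gamma_j\in[0,1]$. Then

$$\|R^J\mathbf f\|_2^2\le\|\mathbf f\|_2^2\prod_{j=1}^J\left(1-\frac{\beta^2(1+(M_j-1)\gamma_j^2)}{1+\mu_1(M_j-1)}\right).$$

*Proof:* By Theorem 1, the $j$-th factor is at least $\|R^j\mathbf f\|_2^2/\|R^{j-1}\mathbf f\|_2^2\ge0$. Multiply these inequalities. ∎

## IV. Comparisons with MP and with Earlier Proofs

The proof of Theorem 1 is complete and does not depend on this section.

### A. Approximation performance

The multiple $\gamma/K$ in Eq. (6) keeps the algebra short. Optimizing it gives the best possible form of Lemma 1. We write $x_+=\max(x,0)$.

**Proposition 1 (The optimal constant):** In the setting of Lemma 1, suppose that $M\ge2$ and that $\rho=\mu_1(M-1)/(M-1)$ is less than one. Then

$$\|\mathbf a_M\|_2^2\ge\left(1+\frac{(M-1)(\gamma-\rho)_+^2}{(1-\rho)K}\right)\|\mathbf\Phi^*\mathbf f\|_\infty^2. \tag{8}$$

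For every $M\ge2$, $\gamma\in[0,1]$ and $\rho\in[0,1)$, equality holds for some partitioned dictionary and some nonzero signal.

*Proof:* Normalize as in Lemma 1, and subtract $\frac\tau K\mathbf u$ instead of $\frac\gamma K\mathbf u$, where $\tau\in[0,1]$. Since $K=1+(M-1)\rho$, the computation in Eq. (6) gives

$$\begin{aligned}\|\mathbf a_M\|_2^2&\ge(1-\tau)^2+\frac{2\tau(1+(M-1)\gamma)-M\tau^2}{K}\\&=1+\frac{M-1}{K}\Big(2\tau(\gamma-\rho)-\tau^2(1-\rho)\Big).\end{aligned}$$

The choice $\tau=(\gamma-\rho)_+/(1-\rho)$ lies in $[0,1]$ and yields Eq. (8).

For equality, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_M$. Let the dictionary consist of the atoms $\phi_i=\sqrt{1-\rho}\,\mathbf e_i+\sqrt\rho\,\mathbf e_0$, $1\le i\le M$, each in its own block, and let $\mathcal H$ be their span. Distinct atoms have inner product $\rho$, so $\mu_1(M-1)=(M-1)\rho$ and $\langle\mathbf u,\phi_i\rangle=K$. With $\tau$ as above, put

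$$\mathbf f=(1-\tau)\phi_1+\frac\tau K\mathbf u.$$

Then $\langle\mathbf f,\phi_1\rangle=1$ and $\langle\mathbf f,\phi_i\rangle=\max(\gamma,\rho)$ for $i\ge2$. All $M$ atoms are selected, so $\mathbf a_M=\mathbf f$ and

$$\|\mathbf a_M\|_2^2=(1-\tau)^2+2\tau(1-\tau)+\frac{M\tau^2}{K}=1+\frac{(M-1)(1-\rho)\tau^2}{K}.$$

This is the right-hand side of Eq. (8). ∎

One step of MP captures exactly $\|\mathbf\Phi^*\mathbf f\|_\infty^2$. Eq. (5) shows that one iteration of MTP captures more when $\gamma>\sqrt\rho$. Eq. (8) shows it as soon as $\gamma>\rho$.

Under the assumptions of Proposition 1, its constant can replace that of Lemma 1 in Theorem 1. The optimality is relative to the largest correlation. We do not claim that the resulting bound in terms of $\beta$ is optimal.

### B. Complexity of the proof

The shortest earlier route that we know is the Bombieri–Selberg argument, applied to the projection. We write it out for comparison. Its first stage shows that, for arbitrary coefficients $c_i$,

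$$\begin{aligned}\Big\|\sum_ic_i\phi_i\Big\|_2^2&\le\sum_{i,j}|c_i||c_j|\,|\langle\phi_i,\phi_j\rangle|\le\sum_{i,j}\frac{|c_i|^2+|c_j|^2}{2}\,|\langle\phi_i,\phi_j\rangle|\\&=\sum_i|c_i|^2\sum_j|\langle\phi_i,\phi_j\rangle|\le K\sum_i|c_i|^2.\end{aligned} \tag{9}$$

This is Schur's test. It is equivalent to the upper eigenvalue bound that [2] obtains from the Geršgorin theorem. The second stage takes $c_i=\langle\mathbf f,\phi_i\rangle$ and expands a square:

$$0\le\Big\|\mathbf a_M-\frac1K\sum_ic_i\phi_i\Big\|_2^2\le\|\mathbf a_M\|_2^2-\frac1K\sum_i|c_i|^2.$$

Eq. (3) then gives Eq. (5).

This argument is already short, and its substance lies in the first stage. The proof of Lemma 1 has only the second stage. With equal coefficients, the definition of $\mu_1$ applies directly and there is no weighted double sum to symmetrize. The cost is the choice of phases and the lower bound $(1-\gamma)^2$ in place of $0$.

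That lower bound is what separates the proof from Heilbronn's argument. The latter uses $\langle\mathbf a_M,\mathbf u\rangle^2\le MK\|\mathbf a_M\|_2^2$ and gives only the constant

$$\frac{(1+(M-1)\gamma)^2}{MK}=\frac{1+(M-1)\gamma^2}{K}-\frac{(M-1)(1-\gamma)^2}{MK}.$$

Finally, Eq. (9) is not implicit in our proof. We used only that $K\ge1$ and that $|\langle\mathbf u,\phi_i\rangle|\le K$ for the aligned atoms, and these conditions do not imply Eq. (9).

To see this, let $M$ be even, let $\mathbf e_0,\dots,\mathbf e_M$ be orthonormal, and take

$$\phi_i=\frac{\mathbf e_i+(-1)^i\mathbf e_0}{\sqrt2},\qquad \mathbf f=\mathbf e_1+\dots+\mathbf e_M.$$

All correlations are equal and positive, and $\langle\mathbf u,\phi_i\rangle=1/2$. The proof of Lemma 1 therefore runs with $1$ in place of $K$. On the other hand, the choice $c_i=(-1)^i$ shows that the bound in Eq. (9) needs a constant of at least $(M+1)/2$.

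## V. Conclusions

Whenever the MTP selection exists, its approximation rate follows from the single chain of inequalities in Eq. (6), which involves only the best atom and the sum of the selected atoms. The argument gives the full theorem of [2] without spectral information on the Gram matrix and without linear independence. For $M\ge2$ and $\mu_1(M-1)<M-1$, changing one scalar gives the optimal constant relative to the largest correlation. We have not determined the optimal rate for a prescribed value of $\beta$.
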